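\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newenvironment{interp}{\begin{quote}\small\textit{Interpretation.}}{\end{quote}}

\title{\textbf{Hyperplane Search with Prescribed Normals:}\\
A Realization Theorem, Aperiodic Optima,\\ and Undecidability in Polyhedral Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

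\begin{document}
\maketitle

\begin{abstract}
A searcher leaves the origin of a finite-dimensional normed space to find a
hyperplane at unknown distance, whose unit normal belongs to a known compact set
$U$. Koch proved that repeating one cell at all scales comes arbitrarily close
to the optimal deterministic competitive ratio. On the line and in the Euclidean
plane, with all normals allowed, a self-similar path is exactly optimal. We show
that exact self-similarity is not a general law, and that optimal search can be
forced to follow essentially arbitrary dynamics.

For every nonempty compact relation on $[0,1]^n$ we construct a compact set of
normals in $\ell_\infty^{2n+8}$ whose paths of ratio $9$ display, at successive
scales, precisely the bi-infinite orbits of the relation. For finite sets of
rational normals this has four consequences. In $\ell_\infty^{10}$, some instance
has no optimal path that is self-similar, even up to an arbitrary linear map. In
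$\ell_\infty^{12}$, it is undecidable whether the optimal ratio equals $9$, and
some instance of value $9$ has optimal paths but no computable one. In
$\ell_\infty^{14}$, the existence of an optimal cell is undecidable. With a larger
dimension and another threshold, the same statements hold for certain polyhedral
norms arbitrarily close to the Euclidean norm. The Euclidean norm itself, and the
case where $U$ is the whole dual sphere, are not covered.
\end{abstract}

\section{Introduction}
\subsection{The problem and the main result}
Let $E$ be a finite-dimensional normed space. A \emph{path} is a $1$-Lipschitz map
$\gamma:[0,\infty)\to E$ with $\gamma(0)=0$. An \emph{instance} is a nonempty
compact set $U$ of linear functionals of dual norm $1$. The adversary picks
$f\in U$ and $D>0$, and so the hyperplane $\{f=D\}$, which lies at distance $D$
from the origin. Writing $\tau_\gamma(f,D)$ for its first hitting time, set
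\[
\CR(\gamma):=\sup_{f\in U,\ D>0}\frac{\tau_\gamma(f,D)}{D},
\qquad C^*(U):=\inf_\gamma\CR(\gamma).
\]
This is the setting of \cite[Corollary~6.3]{Koch}; allowing speeds below $1$ does
not change the value. A finite value is always attained
(Proposition~\ref{prop:exist}). We call an instance in $\R^d$ \emph{finite
rational} if it consists of finitely many functionals with rational coefficients.

A path \emph{repeats a cell} if $\gamma(Qt)=Q\gamma(t)$ for some $Q>1$ and all
$t$. Koch's cell theorem says that such paths approach $C^*(U)$ for every
instance, and he deduced that the Euclidean constants are computable reals
\cite{Koch,Koch2}. The doubling zigzag on the line and the logarithmic spiral in
the plane both repeat a cell, and both are exactly optimal
\cite{BeckNewman,Temerev}. Koch proposes that these solutions, and their analogues
in higher dimensions, come from one mechanism built on scale invariance and the
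updating of records by a maximum.

This raises two questions. Does that mechanism always produce an exactly
self-similar optimum? Can a finitely described instance always be solved exactly,
rather than to within $\varepsilon$? Both answers are negative.

\begin{theorem}[Main theorem]\label{thm:main}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a finite rational instance in $\ell_\infty^{10}$, of value $9$, for
which no optimal path satisfies $\gamma(Qt)=A\gamma(t)$ for all large $t$, whatever
the number $Q>1$ and the linear map $A$.
\item No algorithm decides whether a given finite rational instance in
$\ell_\infty^{12}$ has value $9$.
\item There is a finite rational instance in $\ell_\infty^{12}$, of value $9$, none
of whose optimal paths is computable.
\item No algorithm decides whether a given finite rational instance in
$\ell_\infty^{14}$ has an optimal path that repeats a cell, even under the promise
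that its value is $9$.
\end{enumerate}
\end{theorem}

A path is \emph{computable} if an algorithm approximates $\gamma(t)$ to any
requested accuracy at every rational time $t$. Part (a) excludes homothetic cells,
the equivariant cells of \cite[Corollary~6.1]{Koch}, and all generalized spirals
$t\mapsto e^{B\log t}p$.

All four parts follow from one structural result. An \emph{orbit} of a relation
$R\subset[0,1]^n\times[0,1]^n$ is a sequence $(z_k)_{k\in\Z}$ with
$(z_k,z_{k+1})\in R$ for every $k$.

\begin{theorem}[Realization]\label{thm:real}
For every $n\ge1$ there is a rational affine map $Z:\R^{2n+8}\to\R^n$ with the
following property. Each nonempty compact relation $R$ on $[0,1]^n$ has an
associated instance $U(R)$ in $\ell_\infty^{2n+8}$, of value at least $9$, such
that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every path of ratio $9$ has a phase $\theta>0$ for which
\begin{equation}\label{eq:readout}
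z_k:=Z\bigl(\gamma(s_k)/s_k\bigr),\qquad s_k:=\theta4^k,
\end{equation}
is an orbit of $R$;
\item every orbit arises in this way, with any prescribed phase, and every
periodic orbit arises from a path that repeats a cell;
\item if $R$ is given as a finite union of rational polytopes, then $U(R)$ is
finite rational and can be computed from that description.
\end{enumerate}
In particular, $C^*(U(R))=9$ if and only if $R$ has an orbit.
\end{theorem}

The phenomenon does not require a norm far from the Euclidean one.

\begin{theorem}[Nearly Euclidean norms]\label{thm:near}
For every $\delta\in(0,\frac12]$ there are a dimension $d$, a rational polyhedral
norm on $\R^d$ with
$(1-\delta)\norm{\cdot}_2\le\norm{\cdot}\le(1+\delta)\norm{\cdot}_2$, and a
rational number $c$, such that all four parts of Theorem~\ref{thm:main} hold in
this space with $c$ in place of $9$.
\end{theorem}

\subsection{Lineage and previous work}
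Table~\ref{tab:history} lists the results on deterministic search that lead to
our questions. Each of them points toward self-similar solutions.

\begin{table}[ht]
\centering\small
\caption{Earlier results on self-similar search, and what each leaves open.}
\label{tab:history}
\begin{tabularx}{\textwidth}{@{}l p{3.1cm} X X@{}}
\toprule
Year & Reference & Contribution & Left open\\
\midrule
1970 & Beck--Newman \cite{BeckNewman} & Doubling is optimal on the line, with
ratio $9$. & More than two normals.\\
1976 & Gal--Chazan \cite{GalChazan} & Exponentials are optimal for a class of
homogeneous minimax problems. & Objectives outside that class.\\
1993 & Baeza-Yates et al.\ \cite{BCR} & The spiral conjecture for lines in the
plane. & Its proof.\\
2026 & Koch \cite{Koch,Koch2} & Cells are $\varepsilon$-optimal for every norm and
compact $U$; the Euclidean constants are computable. & Exact cells, exact values,
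and exact optimal paths.\\
2026 & Temerev \cite{Temerev} & Computer-assisted proof of the spiral conjecture.
& Other norms, normal sets, and dimensions.\\
\bottomrule
\end{tabularx}
\end{table}

The closest work is \cite{Koch}, whose framework we keep. In a different model,
where the target has a known distribution, Baryshnikov and Zharnitsky
\cite{BZ} studied linear search through an associated dynamical system. Outside
search theory, the nearest analogue is the joint spectral radius. Periodic
products approximate it but need not attain it \cite{BouschMairesse}, and deciding
whether it is at most $1$ is impossible \cite{BlondelTsitsiklis}.

The dynamical systems that we feed into Theorem~\ref{thm:real} are known.
Multiplication by $2$ and $2/3$ is Kari's source of aperiodicity \cite{Kari}. The
coding of Turing machines by piecewise affine maps of the plane is due to Moore
\cite{Moore} and Koiran, Cosnard and Garzon \cite{KCG}. Blondel et al.\
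\cite{BBKPT} combined such a coding with Hooper's immortality theorem
\cite{Hooper}, as we do, and part (c) uses a machine of Jeandel \cite{Jeandel}. The
new step is to force these dynamics on an unconstrained continuous path, using
nothing but hyperplanes that must be found in time.

\subsection{Contributions and logical status of the results}
\begin{description}[leftmargin=2.6em,labelwidth=2.1em]
\item[C1.] The realization theorem (Part~I). Its proof uses only elementary
convexity and compactness.
\item[C2.] The failure of exact self-similarity, and the undecidability results
(Sections~\ref{sec:aper} and~\ref{sec:undec}). Parts (b) and (c) of
Theorem~\ref{thm:main} each use one published theorem, stated in
Section~\ref{sec:undec}.
\item[C3.] The transfer to nearly Euclidean norms (Section~\ref{sec:near}).
\end{description}
No step relies on numerical computation.

\subsection{Overview of the proof}
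\paragraph{Link 1: a clock.}
At ratio $9$, two opposite normals force the corresponding coordinate to be a
doubling zigzag at full speed. Two such coordinates divide time into four
recurring stages (Section~\ref{sec:clock}).

\paragraph{Link 2: convex constraints.}
A functional that grows steadily at a rate close to $1/9$ cannot rely on an old
record. It therefore imposes a linear inequality on the current position
(Lemma~\ref{lem:convex}).

\paragraph{Link 3: disjunctions.}
A functional whose record expires near a convex corner of its graph can be
rescued in two ways. It imposes a disjunction of two linear inequalities
(Lemma~\ref{lem:or}).

\paragraph{Link 4: memory.}
A coordinate can fall behind a reference that moves at full speed, but cannot gain
on it. If several such differences sum to zero at both ends of a stage, each is
constant. This carries real numbers without error from one scale to the next
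(Section~\ref{sec:real}).

\paragraph{Link 5: one step of the relation.}
The convex constraints place a pair of consecutive states in the convex hull of a
labelled copy of $R$. The disjunctions force the label to have zero variance, so
the pair lies in $R$ itself (Section~\ref{sec:sound}).

\part{The main proof chain}

\section{Records and optimal paths}
The hyperplane $\{f=D\}$ has been met by time $t$ exactly when
$\max_{[0,t]}f\circ\gamma\ge D$. Hence
\begin{equation}\label{eq:record}
\CR(\gamma)\le c
\iff
\max_{[0,t]}f\circ\gamma\ge t/c\quad\text{for all }t>0\text{ and }f\in U.
\end{equation}
We call a continuous function $F:[0,\infty)\to\R$ \emph{punctual} if
$\max_{[0,t]}F\ge t/9$ for every $t>0$. Thus $\CR(\gamma)\le9$ means that
$f\circ\gamma$ is punctual for all $f\in U$.

\begin{proposition}[Existence]\label{prop:exist}
If $C^*(U)<\infty$, the optimal paths form a nonempty set that is compact for
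locally uniform convergence and invariant under the rescalings
$\gamma\mapsto\gamma(\lambda\,\cdot)/\lambda$, $\lambda>0$.
\end{proposition}

\begin{proof}
The set of all paths is compact by Arzel\`a--Ascoli. By \eqref{eq:record}, each set
$\{\CR\le c\}$ is closed and invariant. These sets are nested, and nonempty for
$c>C^*(U)$. Their intersection is the set of optimal paths.
\end{proof}

\section{The rigid clock}\label{sec:clock}
\subsection{One zigzag}
For $\theta>0$, let $\chi_\theta$ be the function with $\chi_\theta(0)=0$ and
\[
\chi_\theta(\theta2^k)=(-1)^k\,\theta2^k/3\qquad(k\in\Z)
\]
that is affine between these times. Its slopes are $\pm1$, its positive zeros are
the times $\frac43\theta2^k$, and $\chi_{2\theta}=-\chi_\theta$. The following
lemma is the equality case of the classical bound $9$; compare
\cite{BeckNewman,GalChazan}. We prove it for arbitrary Lipschitz functions.

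\begin{lemma}[Rigidity]\label{lem:clock}
Let $X$ be $1$-Lipschitz with $X(0)=0$. Then $X$ and $-X$ are both punctual if and
only if $X=\chi_\theta$ for some $\theta>0$. In that case the ratio for the two
normals $\pm X$ is exactly $9$.
\end{lemma}

\begin{proof}
The function $\chi_\theta$ sets a record of size $t/3$ at each turning time $t$.
It regains that level at time $3t$, and then continues at unit speed to the next
turn. So $\pm\chi_\theta$ are punctual, with equality at the times $3t$.

Conversely, let $\pm X$ be punctual, and let $P_\pm$ be the set of times $t>0$ at
which $\pm X(t)=\max_{[0,t]}(\pm X)$. Both sets are closed in $(0,\infty)$ and
accumulate at $0$ and at $\infty$. If $t\in P_+$ and $t'\in P_-$, then
$\abs{t-t'}\ge X(t)-X(t')\ge(t+t')/9$. Therefore $P_+\cup P_-$ splits into maximal
runs of alternating sign, indexed by $\Z$, with the even runs in $P_+$. Let $t_k$
be the last time of run $k$, and put $h_k:=\abs{X(t_k)}$ and
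$S_k:=\sum_{j\le k}h_j$. Summing the inequalities $t_{j+1}-t_j\ge h_j+h_{j+1}$
shows that $S_k$ is finite and that $t_{k+1}\ge2S_{k+1}-h_{k+1}$.

The record on the side of run $k$ is still $h_k$ at time $t_{k+1}$. It cannot
change during the next $h_{k+1}+h_k$ units of time. Punctuality gives
\begin{equation}\label{eq:nine}
9h_k\ge t_{k+1}+h_{k+1}+h_k\ge2S_{k+1}+h_k .
\end{equation}
Thus $S_{k+1}\le4(S_k-S_{k-1})$, which says that $2^{-k}S_k$ is a concave sequence.
A positive concave sequence on $\Z$ is constant. Hence $h_{k+1}=2h_k$ and
$S_{k+1}=4h_k$, so equality holds throughout \eqref{eq:nine}. It follows that
$t_k=3h_k$ and $t_{k+1}-t_k=h_k+h_{k+1}$ for all $k$. So $X$ moves monotonically at
unit speed on each $[t_k,t_{k+1}]$, and $X=\chi_{t_0}$.
\end{proof}

\subsection{Two synchronized zigzags}
We say that $(X,Y)$ is \emph{synchronized with phase $\theta$} if $X=\chi_\theta$
and $Y=\chi_{3\theta/2}$. For $s=s_k=\theta4^k$, the \emph{round} $[s,4s]$ then
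consists of the four \emph{stages} in Table~\ref{tab:stages}.

\begin{table}[ht]
\centering\small
\caption{One round. The last three rows are used in Section~\ref{sec:real}.}
\label{tab:stages}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lcccc@{}}
\toprule
Stage & I & II & III & IV\\
Interval & $[s,\frac32s]$ & $[\frac32s,2s]$ & $[2s,3s]$ & $[3s,4s]$\\
\midrule
$(t,X,Y)/s$ at its start & $(1,\frac13,0)$ & $(\frac32,-\frac16,\frac12)$ &
$(2,-\frac23,0)$ & $(3,\frac13,-1)$\\
slopes of $(X,Y)$ & $(-1,1)$ & $(-1,-1)$ & $(1,-1)$ & $(1,1)$\\
slope of $(t+X)/2$ & $0$ & $0$ & $1$ & $1$\\
slope of $(t-X)/2$ & $1$ & $1$ & $0$ & $0$\\
slope of $(t+X-Y)/3$ & $-\frac13$ & $\frac13$ & $1$ & $\frac13$\\
\bottomrule
\end{tabular}
\end{table}

Let $\pi_1,\dots,\pi_4\in\R^3$ be the four starting vectors in the table. Their
images under $(t,X,Y)\mapsto(X/t,Y/t)$ are the vertices of the parallelogram
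\[
\Pi:=\conv\bigl\{\pm(\tfrac13,0),\ \pm(-\tfrac19,\tfrac13)\bigr\}.
\]

\begin{lemma}[Synchronization]\label{lem:sync}
If $X=\chi_\theta$, $Y=\chi_{\theta'}$, and $(X(t),Y(t))/t\in\Pi$ for all $t>0$,
then $(X,Y)$ is synchronized with phase $\theta$.
\end{lemma}

\begin{proof}
The only point of $\Pi$ with first coordinate $\frac13$ is $(\frac13,0)$, so
$Y(\theta)=0$. Hence $\theta'\in\frac32\theta\,2^{\Z}$ and
$Y=\pm\chi_{3\theta/2}$. With the minus sign, the time $3\theta/2$ would give the
point $(-\frac19,-\frac13)$, which is not in $\Pi$.
\end{proof}

\section{Deadlines as logical constraints}
In this section $g:[0,\infty)\to\R$ is $\frac1{36}$-Lipschitz and $g(0)=0$.

\begin{lemma}[Convex test]\label{lem:convex}
The function $t/9+g(t)$ is punctual if and only if $g\ge0$ everywhere.
\end{lemma}

\begin{proof}
It is increasing, so it equals its running maximum.
\end{proof}

\begin{lemma}[Disjunctive test]\label{lem:or}
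Let $(X,Y)$ be synchronized, and put
\[
F:=\frac{t+X}{6}-\frac{Y}{18}+g .
\]
Consider the condition
\begin{equation}\label{eq:or}
\text{in every round }[s,4s]:\qquad g(2s)\ge0\quad\text{or}\quad5g(s)+2g(2s)\ge0 .
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $F$ is punctual and $g$ is nonincreasing on every stage \textup{III}, then
\eqref{eq:or} holds.
\item If \eqref{eq:or} holds and $g$ is constant on every stage \textup{III}, then
$F$ is punctual.
\end{enumerate}
\end{lemma}

\begin{interp}
The dangerous time is $2s$. Either the current value of $F$ is high enough then,
or the record set at time $s$ lasts until the steep climb of stage III has repaired
the deficit. The searcher may choose between the two in each round.
\end{interp}

\begin{proof}
On the four stages, $F-g$ has slopes
$-\frac1{18},\frac1{18},\frac7{18},\frac5{18}$. So $F$ decreases on stage I and
increases on the other three. Also, $F-t/9$ decreases on stage II and increases on
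stages III and IV. Moreover,
\[
F(s)=\tfrac29s+g(s),\qquad F(2s)=\tfrac29s+g(2s).
\]
Since $\abs{g(t)}\le t/36$, we have $F(s/4)\le s/16<7s/36\le F(s)$. Thus the local
maxima of $F$ increase, and for $t\in[s,4s]$ its running maximum is
$\max\{F(s),F(t)\}$.

Put $T:=9F(s)=2s+9g(s)\in[\frac74s,\frac94s]$. The record $F(s)$ suffices exactly
for $t\le T$. By continuity, punctuality during the round is equivalent to
$F(t)\ge t/9$ on $[T,4s]$.

If $g(s)\le0$, then $T$ lies in stage II. The minimum of $F-t/9$ on $[T,4s]$ is
attained at $2s$, and the requirement is $g(2s)\ge0$.

If $g(s)>0$, then $T$ lies in stage III. The minimum is attained at $T$ and equals
\[
\bigl(\tfrac7{18}-\tfrac19\bigr)(T-2s)+g(T)=\tfrac52g(s)+g(T).
\]
So the requirement is $5g(s)+2g(T)\ge0$.

Under the hypothesis of (i), $g(T)\le g(2s)$ in the second case, and \eqref{eq:or}
follows. For (ii), if $g(s)\le0$ then either alternative in \eqref{eq:or} gives
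$g(2s)\ge0$. If $g(s)>0$, either alternative gives $5g(s)+2g(2s)\ge0$, and
$g(T)=g(2s)$.
\end{proof}

\section{The realization theorem}\label{sec:real}
\subsection{Coordinates and registers}
Put $m:=2n+4$. Write the points of $\ell_\infty^{2n+8}$ as $(x_1,x_2,Y,w,y)$ with
$y\in\R^m$, and set
\[
X:=\frac{x_1+x_2}2,\qquad V:=\frac{x_1-x_2}2 .
\]
The functionals $X$ and $Y$ will be the clocks, and $w$ will stand in for time.
The functional $V$ will vanish on every path of ratio $9$; it serves only to give
our functionals dual norm $1$.

A \emph{form} is a linear function $g$ of the variables $(t,X,Y,y)$. Let $\abs g_1$
be the sum of the absolute values of its coefficients. Along a path, with $t$ the
elapsed time, $g$ becomes a $\abs g_1$-Lipschitz function of $t$ vanishing at $0$.

Split $y=(y^a,y^b,y^v,y^q)\in\R^{n+1}\times\R^{n+1}\times\R\times\R$. The
\emph{registers} $r=(a,b,v,q)$ are the forms
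\begin{equation}\label{eq:registers}
\begin{aligned}
a_j&:=30n\Bigl(y^a_j-\frac{t+X}2\Bigr), &\qquad
b_j&:=30n\Bigl(y^b_j-\frac{t-X}2\Bigr),\\
v&:=30n\Bigl(y^v-\frac{t-X}2\Bigr), &
q&:=30n\Bigl(y^q-\frac{t+X-Y}3\Bigr).
\end{aligned}
\end{equation}
The change of variables $(t,X,Y,y)\mapsto(t,X,Y,r)$ is rational and invertible.
Call a stage \emph{guarded} for a register if the term subtracted in
\eqref{eq:registers} has slope $1$ there. By Table~\ref{tab:stages}, the guarded
stages are III and IV for $a$, I and II for $b$ and $v$, and III for $q$.

\begin{lemma}[One-way memory]\label{lem:memory}
Let $(X,Y)$ be synchronized. If $y$ is $1$-Lipschitz in $\ell_\infty^m$, each
register is nonincreasing on its guarded stages. Conversely, if each register is
$20n$-Lipschitz and constant on its guarded stages, then $y$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
On a guarded stage the subtracted term has slope $1$, which gives both claims
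there. On the other stages its slope is at most $\frac13$ in absolute value, and
$\frac13+\frac{20n}{30n}=1$.
\end{proof}

\subsection{Labels and the constraint cone}
Choose a compact set $L\subset[0,1]$ of \emph{labels} and a decomposition
$R=\bigcup_{\ell\in L}R_\ell$ into convex sets, such that
$\{(\ell,p):\ell\in L,\ p\in R_\ell\}$ is compact. If $R$ is given as a union of $N$
rational polytopes, label them $\frac1N,\frac2N,\dots,1$. Otherwise let $L$ be the
Cantor set, take a continuous surjection $L\to R$, and let $R_\ell$ be the single
image point of $\ell$. Such a surjection exists onto every nonempty compact metric
space.

For $z\in\R^n$ put $\iota z:=(z,-\sum_jz_j)\in\R^{n+1}$; its coordinates sum to
zero. Define
\[
\Psi(\ell,z,z'):=\bigl(\iota z,\ 4\iota z',\ -(1-\ell)^2,\ \tfrac25(1-2\ell)\bigr)
\in\R^m .
\]
Its last two entries $v,q$ satisfy
\begin{equation}\label{eq:square}
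5q+2v=-2\ell^2 .
\end{equation}
Let $B:=[-4n,4n]^m$, and define compact convex subsets of $B$ by
\begin{align*}
P_1&:=\conv\{\Psi(\ell,z,z'):\ell\in L,\ (z,z')\in R_\ell\},\\
P_3&:=\Bigl\{(a,b,v,q)\in B:\ a=b,\ \ \textstyle\sum_jb_j=0,\ \ q=v\Bigr\},
\qquad P_2:=P_4:=B .
\end{align*}
In the variables $(t,X,Y,r)$, let $\mathcal K$ be the convex cone generated by
$\bigcup_{i=1}^4\{\pi_i\}\times P_i$. It is closed, because this generating set is
compact and lies in $\{t\ge1\}$.

Every nonzero point of $\mathcal K$ has $(X,Y)/t\in\Pi$. Among the $\pi_i$, the
quotient $X/t$ is largest only at $\pi_1$ and smallest only at $\pi_3$. So, for
$s>0$,
\begin{equation}\label{eq:faces}
(s\pi_1,r)\in\mathcal K\ \Longrightarrow\ r/s\in P_1,
\qquad
(s\pi_3,r)\in\mathcal K\ \Longrightarrow\ r/s\in P_3 .
\end{equation}

\subsection{The normals}
\paragraph{Convex tests.}
Choose a compact set $\mathcal G$ of forms with $\abs g_1=\frac1{36}$ such that
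$\mathcal K=\{g\ge0\text{ for all }g\in\mathcal G\}$. When $\mathcal K$ is a
rational polyhedral cone, take $\mathcal G$ finite and rational. The convex tests
are the forms
\[
t/9+g,\qquad g\in\mathcal G .
\]

\paragraph{Disjunctive tests.}
Let $\mathcal A$ be the compact set of pairs $(\alpha,\beta)\in L^2$ such that
$\alpha\le\beta$ and no label lies strictly between them. For such a pair let
$e_{\alpha\beta}:=\mu_1(t-X)+\mu_2(t+Y)$, where $(\mu_1,\mu_2)$ is the unique
solution of
\[
\tfrac23\mu_1+\mu_2=\tfrac25\bigl(\alpha^2-(1-\beta)^2\bigr),
\qquad
\tfrac83\mu_1+2\mu_2=(1-\beta)^2 .
\]
For synchronized clocks, $e_{\alpha\beta}$ is constant on stage III, and
\[
e_{\alpha\beta}(2s)=(1-\beta)^2s,\qquad
5e_{\alpha\beta}(s)+2e_{\alpha\beta}(2s)=2\alpha^2s .
\]
Fix a rational $\kappa>0$ such that $g_{\alpha\beta}:=\kappa(q+e_{\alpha\beta})$ has
$\abs{g_{\alpha\beta}}_1\le\frac1{36}$ for all pairs. The disjunctive tests are the
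forms
\[
\frac{t+X}6-\frac Y{18}+g_{\alpha\beta},\qquad(\alpha,\beta)\in\mathcal A .
\]
For $g=g_{\alpha\beta}$, condition \eqref{eq:or} reads
\begin{equation}\label{eq:clause}
q(2s)\ge-(1-\beta)^2s\qquad\text{or}\qquad5q(s)+2q(2s)\ge-2\alpha^2s .
\end{equation}

\paragraph{Normalization.}
Every test $\varphi$ has a positive coefficient of $t$, and
$\abs\varphi_1\le\frac13+\frac1{18}+\frac1{36}<\frac12$. Let $c_X$ be its
coefficient of $X$, and put
\[
\lambda:=1-\abs\varphi_1+\abs{c_X},\qquad
f_\varphi:=\varphi(w,X,Y,y)+\lambda V .
\]
Here the coordinate $w$ replaces the variable $t$, so $f_\varphi$ is a linear
functional on $\ell_\infty^{2n+8}$. Since $\lambda>\abs{c_X}$, its dual norm is
\[
\tfrac12\abs{c_X+\lambda}+\tfrac12\abs{c_X-\lambda}+\abs\varphi_1-\abs{c_X}
=\lambda+\abs\varphi_1-\abs{c_X}=1 .
\]
Define
\[
U(R):=\{\pm X,\pm Y\}\cup\{f_\varphi:\varphi\text{ a test}\}.
\]
This is a compact set of unit functionals. Its value is at least $9$ by
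Lemma~\ref{lem:clock}.

If $R$ is given as a finite union of rational polytopes, then $\mathcal A$ is
finite. Also $P_1$ is a rational polytope, because $\Psi$ is affine for each fixed
label. So $\mathcal K$ has finitely many rational generators, and $\mathcal G$ can
be computed by Fourier--Motzkin elimination. This proves
Theorem~\ref{thm:real}(iii).

Finally, let $Z$ have coordinates $30n\bigl(y^a_j-\frac{1+X}2\bigr)$,
$1\le j\le n$. Then $Z(\gamma(s)/s)$ consists of the first $n$ coordinates of
$a(s)/s$.

\subsection{From a path to an orbit}\label{sec:sound}
\begin{proof}[Proof of Theorem~\ref{thm:real}(i)]
Let $\CR(\gamma)\le9$.

\emph{1. The clocks.}
By Lemma~\ref{lem:clock}, $X=\chi_\theta$ and $Y=\chi_{\theta'}$ for some
$\theta,\theta'>0$. Since $\abs{X'}=1$ and $\abs{x_1'},\abs{x_2'}\le1$ almost
everywhere, we get $x_1'=x_2'$, and so $V\equiv0$. Also $w(t)\le t$, and each test
has a positive coefficient of $t$. Hence
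$\varphi(t,X(t),Y(t),y(t))\ge f_\varphi(\gamma(t))$, and every test is punctual
along $\gamma$.

Lemma~\ref{lem:convex} now gives $(t,X,Y,r)\in\mathcal K$ at all times. By
Lemma~\ref{lem:sync}, the clocks are synchronized with phase $\theta$. By
Lemma~\ref{lem:memory}, $q$ is nonincreasing on stage III, so
Lemma~\ref{lem:or}(i) gives \eqref{eq:clause} for all rounds and all pairs in
$\mathcal A$.

\emph{2. A single label is used.}
Fix $s=s_k$. By \eqref{eq:faces}, $r(s)/s\in P_1$ and $r(2s)/s\in P_3$. So there is
a finitely supported random triple $(\ell,z,z')$, with $(z,z')\in R_\ell$, such that
\[
r(s)=s\,\E\,\Psi(\ell,z,z').
\]
The definition of $P_3$ and Lemma~\ref{lem:memory} give $q(2s)=v(2s)\le v(s)$.
Insert this in \eqref{eq:clause} and use \eqref{eq:square}. For every
$(\alpha,\beta)\in\mathcal A$ we obtain
\[
\E(1-\ell)^2\le(1-\beta)^2\qquad\text{or}\qquad\E\,\ell^2\le\alpha^2 .
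\]
Let $\alpha$ be the largest label not exceeding $\E\ell$, and $\beta$ the smallest
label not below $\E\ell$. Then $(\alpha,\beta)\in\mathcal A$, and therefore
\[
\E(1-\ell)^2\le(1-\E\ell)^2\qquad\text{or}\qquad\E\,\ell^2\le(\E\ell)^2 .
\]
In both cases $\ell$ has variance zero. Call its value $\ell_k$. Since $R_{\ell_k}$
is convex, $(\E z,\E z')\in R_{\ell_k}$. By \eqref{eq:readout}, $\E z=z_k$.

\emph{3. The next state is transmitted exactly.}
Lemma~\ref{lem:memory} and the definition of $P_3$ give, coordinate by coordinate,
\[
4s\,\iota(\E z')=b(s)\ \ge\ b(2s)=a(2s)\ \ge\ a(4s)=4s\,\iota z_{k+1}.
\]
The last equality holds because $r(4s)/(4s)\in P_1$. The vectors at the two ends
both have coordinate sum zero, so they are equal. Thus $\E z'=z_{k+1}$, and
\begin{equation}\label{eq:label}
(z_k,z_{k+1})\in R_{\ell_k},\qquad q(s_k)/s_k=\tfrac25(1-2\ell_k).
\end{equation}
Hence $(z_k)$ is an orbit of $R$.
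\end{proof}

\subsection{From an orbit to a path}
\begin{proof}[Proof of Theorem~\ref{thm:real}(ii)]
Let $(z_k)$ be an orbit, and choose labels with $(z_k,z_{k+1})\in R_{\ell_k}$. Given
$\theta>0$, put $x_1=x_2=\chi_\theta$, $Y=\chi_{3\theta/2}$ and $w=t$. For $s=s_k$
set
\begin{align*}
r(s)&:=s\,\Psi(\ell_k,z_k,z_{k+1}),\\
r(2s)=r(3s)&:=s\bigl(4\iota z_{k+1},\ 4\iota z_{k+1},\ -(1-\ell_k)^2,\
-(1-\ell_k)^2\bigr).
\end{align*}
Interpolate affinely between these times, put $r(0)=0$, and define $y$ by
\eqref{eq:registers}.

The registers $b$ and $v$ are constant on $[s,2s]$, $a$ is constant on $[2s,4s]$,
and $q$ is constant on $[2s,3s]$. All slopes are at most $8n$ in absolute value on
$[s,2s]$, and at most $4n+16n$ on $[3s,4s]$. By Lemma~\ref{lem:memory}, we have
defined a path $\gamma$.

At the start of stage $i$ we have $(t,X,Y,r)\in s(\{\pi_i\}\times P_i)$, and the
motion is affine on each stage. So $(t,X,Y,r)$ stays in $\mathcal K$, and the convex
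tests are punctual. By \eqref{eq:square}, condition \eqref{eq:clause} says that
$\ell_k\ge\beta$ or $\ell_k\le\alpha$. This holds by the definition of
$\mathcal A$, so Lemma~\ref{lem:or}(ii) makes the disjunctive tests punctual. Since
$w=t$ and $V=0$, each $f_\varphi$ agrees with $\varphi$ along $\gamma$. Hence
$\CR(\gamma)=9$, and \eqref{eq:readout} returns the given orbit.

If the orbit has period $p$, choose the labels with period $p$. Then
$\gamma(4^pt)=4^p\gamma(t)$.
\end{proof}

The last assertion of Theorem~\ref{thm:real} follows from (i), (ii) and
Proposition~\ref{prop:exist}.

\part{Consequences for optimal search}

\section{Failure of exact self-similarity}\label{sec:aper}
Following Kari \cite{Kari}, consider the union of two rational segments
\[
R_{\mathrm K}:=\{(z,2z):\tfrac13\le z\le\tfrac12\}
\ \cup\ \{(z,\tfrac23z):\tfrac12\le z\le1\}.
\]
Every point of $[\frac13,1]$ has a successor and a predecessor in $[\frac13,1]$, so
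orbits exist. Along an orbit, the sequence of segments used is never eventually
periodic. Indeed, each period of length $p$ would multiply $z$ by the same number
$2^p/3^j\ne1$, and $z$ would leave $[\frac13,1]$. For the same reason there is no
periodic orbit.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The instance $U(R_{\mathrm K})$ is finite rational, lies in dimension $d=10$, and
has value $9$. Suppose that an optimal path satisfies $\gamma(Qt)=A\gamma(t)$ for
all large $t$. By the Cayley--Hamilton theorem there are constants $c_j$ such that
\[
X(Q^dt)=\sum_{j=0}^{d-1}c_jX(Q^jt)\qquad\text{for all large }t .
\]
The corners of $X=\chi_\theta$ are the times $\theta2^k$. A corner of the left side
must be a corner of some term on the right, so $Q^{d-j}$ is a power of $2$ for some
$j<d$. Replacing $(Q,A)$ by a power, we may assume $Q=4^p$ with $p\ge1$.

The vectors $u_k:=\gamma(s_k)/s_k$ now satisfy $u_{k+p}=Q^{-1}Au_k$ for large $k$.
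By \eqref{eq:label}, $\ell_k$ is a fixed affine function of $u_k$. A second use of
Cayley--Hamilton shows that, for large $k$, the label $\ell_{k+pd}$ is a fixed
function of $\ell_k,\dots,\ell_{k+pd-1}$. There are only two labels, so $(\ell_k)$
is eventually periodic. We have just seen that this is impossible.
\end{proof}

With infinitely many normals, any compact invertible dynamics in $[0,1]^n$ can be
imposed. Write $\mathcal S\gamma(t):=\gamma(4t)/4$.

\begin{corollary}[Prescribed dynamics across scales]\label{cor:factor}
Let $T$ be a homeomorphism of a nonempty compact set $\Omega\subset[0,1]^n$. There
is a compact instance in $\ell_\infty^{2n+8}$ such that $(\Omega,T)$ is a
topological factor of $\mathcal S$ acting on the optimal paths of phase $1$. In
particular, for some compact instance in $\ell_\infty^{10}$, the map $\mathcal S$
has positive topological entropy on the orbit closure of every optimal path.
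\end{corollary}

\begin{proof}
Let $R$ be the graph of $T$. By Theorem~\ref{thm:real}, the map
$\gamma\mapsto Z(\gamma(1))$ sends the compact set of optimal paths with $X=\chi_1$
continuously onto $\Omega$, and carries $\mathcal S$ to $T$.

For the second claim, take a minimal subshift of positive entropy, which exists by
\cite{HahnKatznelson}, and embed it in $[0,1]$. After a rescaling, which commutes
with $\mathcal S$, any optimal path has phase $1$. By minimality its orbit closure
maps onto the subshift, and entropy does not increase under factor maps.
\end{proof}

\section{Undecidability and noncomputable optima}\label{sec:undec}
\subsection{Turing machines as relations}
A \emph{configuration} of a deterministic one-tape Turing machine consists of a
state and an arbitrary two-sided infinite tape, seen from the head. It is
\emph{immortal} if the machine never halts from it. We use two published results.
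\begin{itemize}
\item \textbf{Hooper \cite{Hooper}.} No algorithm decides whether a given machine
has an immortal configuration.
\item \textbf{Jeandel \cite{Jeandel}.} Some machine has an immortal configuration,
yet halts from every computable configuration.
\end{itemize}
We consider only machines with at least one transition. The following coding is
standard \cite{Moore,KCG,BBKPT}.

\begin{lemma}\label{lem:tm}
From a machine $M$ one can compute a relation $R_M$ on $[0,1]^2$, a finite union of
rational polytopes, that has an orbit if and only if $M$ has an immortal
configuration. If some orbit has a computable term, then $M$ has a computable
immortal configuration.
\end{lemma}

\begin{proof}
Number the states, and separately the tape symbols, by integers in
$\{0,\dots,N-1\}$, with $0$ for the blank. For a word $u=u_1\cdots u_j$ put
\[
J_u(\xi):=\sum_{i=1}^j\frac{2u_i}{(2N)^i}+\frac{\xi}{(2N)^j},\qquad\xi\in[0,1].
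\]
Then $J_{uu'}=J_u\circ J_{u'}$, and distinct words of equal length give disjoint
closed intervals $J_u[0,1]\subset[0,1]$. An infinite word is coded by the
corresponding infinite sum.

Write a configuration as two infinite words. The first lists the state, the scanned
symbol and the symbols to its right. The second lists the symbols to its left,
moving away from the head. A step of $M$ reads prefixes $u,u'$ of lengths $2$ and
$1$, and replaces them by finite words $\tilde u,\tilde u'$. Let $R_M$ be the union,
over the nonhalting pairs $(u,u')$, of the polytopes
\[
\bigl\{\bigl((J_u\xi,J_{u'}\xi'),(J_{\tilde u}\xi,J_{\tilde u'}\xi')\bigr):
\xi,\xi'\in[0,1]\bigr\}.
\]
An immortal configuration gives a sequence $(z_k)_{k\ge0}$ whose consecutive terms
are related by $R_M$. By compactness, a subsequence of its shifts converges to an
orbit indexed by $\Z$.

Conversely, for $\xi\in[0,1]$ let $W(\xi)$ be the longest word of tape symbols,
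finite or infinite, all of whose finite prefixes $u$ satisfy $\xi\in J_u[0,1]$. If it
is finite, complete it with blanks. Then $W(J_u\xi)=u\,W(\xi)$ for every word $u$ of
tape symbols. Decode a point $(J_p\xi,\xi')$, where $p$ is a state, as the
configuration $(p\,W(\xi),W(\xi'))$. A pair in $R_M$ decodes to one step of $M$, so
every term of an orbit decodes to an immortal configuration.

Finally, $W(\xi)$ is computable whenever $\xi$ is. This is clear if the longest word
is finite. Otherwise each letter is found by approximating $\xi$ well enough to tell
which of finitely many disjoint closed intervals contains it.
\end{proof}

\subsection{The value, the paths, and the cells}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The finite rational instance $U(R_M)$ in $\ell_\infty^{12}$ can be computed from
$M$. By Theorem~\ref{thm:real} and Lemma~\ref{lem:tm}, its value is $9$ if $M$ has an
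immortal configuration, and exceeds $9$ otherwise. Apply Hooper's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $M$ be Jeandel's machine. Then $C^*(U(R_M))=9$. Suppose that $\gamma$ is a
computable optimal path, with $X=\chi_\theta$. For a rational
$t\in(\theta/2,\theta)$ we have $X(t)=t-\frac23\theta$, so $\theta$ is computable.
As $\gamma$ is $1$-Lipschitz, $z_0=Z(\gamma(\theta)/\theta)$ is computable too.
Lemma~\ref{lem:tm} then gives a computable immortal configuration, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
We reduce from halting on the blank tape. Given $M$, let $z_*$ be the code of its
initial configuration; it is rational. Let $H$ be the union of the rectangles
$J_u[0,1]\times J_{u'}[0,1]$ over the halting pairs $(u,u')$. Define a relation on
$[0,1]^2\times[0,1]$ by allowing two kinds of move:
\begin{itemize}
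\item $(z,\zeta)\to(z',\zeta')$ when $(z,z')\in R_M$ and
$(\zeta,\zeta')\in R_{\mathrm K}$;
\item the \emph{restart} $(z,\zeta)\to(z_*,1)$ when $z\in H$ and
$\zeta\in[\frac13,1]$.
\end{itemize}
This is a finite union of rational polytopes. From $(z_*,1)$ one can move forever,
so an orbit exists by compactness. The associated instance in $\ell_\infty^{14}$
therefore has value $9$.

If $M$ halts on the blank tape, its run followed by a restart is a periodic orbit,
and some optimal path repeats a cell. Conversely, suppose that an optimal path
satisfies $\gamma(Qt)=Q\gamma(t)$. Then $\chi_\theta(Qt)=Q\chi_\theta(t)$, so $Q$ is
a power of $4$ and the orbit \eqref{eq:readout} is periodic. Since $R_{\mathrm K}$
has no periodic orbit, this orbit contains restarts. Between two consecutive
restarts it follows the run of $M$ from the blank tape into $H$. So $M$ halts.
\end{proof}

\begin{remark}[Other conventions]
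Suppose that $\tau_\gamma(f,D)\le cD+o(D)$ as $D\to\infty$, for each $f\in U$. Every
limit point of $\gamma(\lambda\,\cdot)/\lambda$, as $\lambda\to\infty$, then has
ratio at most $c$, and inherits any eventual identity $\gamma(Qt)=A\gamma(t)$. Thus
parts (a), (b) and (d) are unchanged if one requires $D\ge1$ or permits an additive
constant. Part (c) is asserted only for the ratio over all $D>0$.
\end{remark}

\section{Norms close to the Euclidean norm}\label{sec:near}
The construction uses the cube only through its faces $X=\pm1$, which can be made
very small. The tests then acquire large norms. We scale them down, and restore
unit norm by means of extra coordinates that are too costly to use.

\begin{proof}[Proof of Theorem~\ref{thm:near}]
By appending zero coordinates, regard the relations used for
Theorem~\ref{thm:main} as relations on $[0,1]^3$; the proofs above are unaffected.
Put $\xi:=(Y,w,y)\in\R^{12}$. Let $\Phi(R)$ consist of $\pm X$, $\pm Y$ and the
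functionals $\varphi(w,X,Y,y)$, where $\varphi$ is a test. The absolute values of
the coefficients of each member sum to at most $1$. By Section~\ref{sec:sound}, the
paths of ratio $9$ for $U(R)$ are exactly those with $V=0$ such that
\begin{equation}\label{eq:core}
(X,\xi)\text{ is a path in }\ell_\infty^{13}\text{ along which every member of }
\Phi(R)\text{ is punctual.}
\end{equation}

\emph{1. The norm.}
Choose a rational $\sigma\in(0,\delta]$ with
$(1-\delta/2)\sqrt{1+12\sigma^2}\le1$. Put $K:=4/\sigma$. Take a perfect square $N$
with $\sqrt N\ge54K/\sigma$, and put $\rho:=\sigma/\sqrt N$. On
$\R\times\R^{12}\times\R^N$ choose a rational polyhedral norm $P$ with
$(1-\delta)\norm\cdot_2\le P\le(1-\delta/2)\norm\cdot_2$, and set
\[
\norm{(X,\eta,h)}:=\max\bigl\{\abs X+\rho\norm h_1,\ \
(1-\sigma^2)\abs X+\sigma\norm\eta_\infty,\ \ P(X,\eta,h)\bigr\}.
\]
By Cauchy--Schwarz, the first two terms are at most $\sqrt{1+\sigma^2}$ times the
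Euclidean norm. This gives the required comparison. By the choice of $\sigma$,
\begin{equation}\label{eq:smallface}
\norm{(\pm1,\eta,0)}\le1\iff\norm\eta_\infty\le\sigma .
\end{equation}

\emph{2. The normals.}
The dual norm lies between $\frac23\norm\cdot_2$ and $2\norm\cdot_2$. So, for
$\psi\in\Phi(R)$, the functional $\psi(X,\eta/\sigma)/K$ has dual norm at most
$\frac12$. For each $j\le N$ there is therefore a unique $\lambda>0$ such that
\[
\psi(X,\eta/\sigma)/K+\lambda h_j
\]
has dual norm $1$, and $\lambda\le3$. This $\lambda$ is rational and computable,
since the dual norm is a maximum of finitely many rational linear functions. Let
$U'(R)$ be the set of all these functionals, and put $c:=9K$.

\emph{3. The paths of ratio at most $c$.}
If $(X,\xi)$ satisfies \eqref{eq:core}, then $\abs{X'}=1$ almost everywhere. By
\eqref{eq:smallface}, $(X,\sigma\xi,0)$ is a path in the new norm. Its ratio for
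$U'(R)$ is exactly $c$.

Conversely, let $(X,\eta,h)$ have ratio at most $c$. Put
$I(t):=\int_0^t\norm{h'}_1$, so that $\abs{X'}+\rho I'\le1$ almost everywhere. For
each $t$, some index $j$ satisfies $\max_{[0,t]}\abs{h_j}\le I(t)/N$. Using this
index and the inequality $27K/N\le\rho/2$, we get, for every $\psi\in\Phi(R)$,
\begin{equation}\label{eq:tau}
\max_{[0,t]}\psi(X,\eta/\sigma)\ \ge\ \frac t9-\frac{3KI(t)}N\ \ge\
\frac{\tilde t(t)}9,
\qquad\tilde t(t):=t-\frac\rho2I(t).
\end{equation}
Now $\frac12\le\tilde t\,'\le1$, so $\tilde t$ is a bi-Lipschitz change of time, and
$\abs{X'}\le\tilde t\,'-\frac\rho2I'$. As a function of $\tilde t$, the coordinate
$X$ is $1$-Lipschitz and $\pm X$ are punctual. Lemma~\ref{lem:clock} gives
$\abs{X'}=\tilde t\,'$ almost everywhere. Hence $I=0$, $h=0$ and $\tilde t=t$. By
\eqref{eq:smallface} and \eqref{eq:tau}, the pair $(X,\eta/\sigma)$ satisfies
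\eqref{eq:core}.

Thus $C^*(U'(R))\ge c$. The paths of ratio $c$ for $U'(R)$ and the paths of ratio
$9$ for $U(R)$ correspond under fixed rational linear maps in both directions. This
correspondence preserves computability, repetition of a cell, and the existence of
an identity $\gamma(Qt)=A\gamma(t)$. Neither the norm nor $c$ depends on $R$, so all
four statements transfer.
\end{proof}

\section{Scope and conclusion}
For general norms and normal sets, the loss $\varepsilon$ in Koch's cell theorem
cannot be removed, even when the data are finite and rational and the cell may be
twisted by any linear map. No algorithm solves all such instances exactly. What
survives is recurrence: by Proposition~\ref{prop:exist} and Birkhoff's recurrence
theorem, every instance of finite value has an optimal path that is uniformly
recurrent under rescaling. Corollary~\ref{cor:factor} shows how far such a path may
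have to be from periodic.

The proofs use two features of our instances. The unit ball has a flat face, which
lets the registers move without slowing the clock. The set of normals is specially
chosen, and is not centrally symmetric. We prove nothing about strictly convex norms
or about the full dual sphere, so the shape of optimal Euclidean search in dimension
three and above remains open. Our results do show that a proof of self-similarity
there must use more than scale invariance, records updated by a maximum, and
closeness of the norm to the Euclidean one. We also do not know the least dimension
in which each part of Theorem~\ref{thm:main} holds.

\end{document}
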